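# Optimal Iterative Refinement for Noisy Partial Label Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In noisy partial label learning (noisy PLL), every sample comes with a candidate set that may miss the correct label. Lian et al. proved that, under level set $(\alpha,\epsilon)$ consistency, alternating between training and label correction reduces the noise to $O(\epsilon)$ in $O(1/\epsilon)$ rounds. We show that a rule with no tuning parameters reaches the same guarantee in $O(\log(1/\epsilon))$ rounds, without a lower bound on the margin density. We also prove that this is optimal. On a natural class of margin distributions, the rule attains the exact minimax noise level among deterministic procedures after every round, and randomization saves at most a constant factor in rounds. We further determine the best limiting error and a sharp threshold for the initial noise.

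## 1 Introduction

Partial label learning (PLL) trains a classifier from sets of candidate labels [8]. Noisy PLL allows such a set to omit the correct label. A natural remedy is to train a model, repair the sets with its predictions, and train again.

Lian et al. [1] analyzed this strategy for their method IRNet. They assume that the error of the learner is at most $\epsilon/6$ plus $\alpha$ times the noise among more confident samples. They also assume that the margin density lies between $c_*>0$ and $c^*$, and put $l=c^*/c_*$. Their Theorem 2 starts from noise level $\eta$ and a pure level set whose boundary satisfies $\max(2\alpha\eta+\epsilon/3,\epsilon)<m_{\rm init}<1$. It concludes that after

$$R>\frac{6l\alpha}{\epsilon}\log\frac{1-\epsilon}{1-m_{\rm init}}\tag{1}$$

rounds, both the noise level and the disagreement with the Bayes classifier are below $c^*\epsilon$.

Each round is a full training run, so the factor $1/\epsilon$ is costly. We determine how many rounds are needed. Suppose there are $C$ classes and every candidate set has at least $k$ labels. Define

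$$\lambda=\min\{2,C/k\},\qquad \gamma=\log\Big(1+\frac1{\lambda\alpha c^*}\Big).$$

**Table 1.** Comparison of guarantees. The $O(1)$ term is bounded as $\epsilon\to0$.

| | Lian et al. [1] | This paper |
|---|---|---|
| Rounds to reach $c^*\epsilon$ | Eq. (1) | $\gamma^{-1}\log(1/\epsilon)+O(1)$ |
| Limiting noise level | $c^*\epsilon$ | $\lambda c^*\epsilon/6$ |
| Limiting disagreement | $c^*\epsilon$ | $c^*\epsilon/3$ |
| Tolerated noise | $\alpha\eta+\epsilon/6<1/2$ | $\alpha\eta+\epsilon/6<k/(k+1)$ |
| Lower density bound | required | not required |

Our contributions are the following:

- We prove the guarantees in Table 1 under weaker hypotheses than those of [1] (Theorems 1 and 2).
- We prove lower bounds for arbitrary procedures that call the learner (Theorems 3 and 4). The first three rows of Table 1 are optimal for deterministic procedures, including the constants. The fourth is sharp whenever $\eta\le1/(k+1)$.
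- We extend the analysis to finite datasets, and show that $O(\log\log(1/\epsilon))$ rounds suffice when many labels rarely tie.

Section 2 reviews earlier work. Section 3 presents the rule, the theorems and their proofs. Section 4 derives the consequences, and Section 5 concludes.

## 2 Related Works

### 2.1 Partial Label Learning

Cour et al. [8] and Feng et al. [9] obtained guarantees from conditions on how candidate sets are generated. Xu et al. [3] treated instance-dependent sets by progressively removing labels. Their level set analysis gives a round bound of order $1/\epsilon$. These works require the correct label to be a candidate.

### 2.2 Noisy Partial Label Learning

The closest work is [1], whose model we adopt. Other approaches use robust losses [7], weights on non-candidate labels [5], moves into and out of the candidate set [4], or reconstruction of the set [6]. Rebuilding sets from predictions is therefore a familiar idea, and our contribution is its sharp analysis. To our knowledge, neither a logarithmic round bound nor a lower bound was known under level set consistency.

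### 2.3 Learning from Noisy Labels

Level set consistency and the expansion of pure level sets are due to Zhang et al. [2]. Like [1]–[3], we bound the noise above a level by the mass of the band that is not yet clean. Those papers take steps proportional to $\epsilon$, whereas we take the largest step the current margin permits.

We borrow three further techniques: resisting oracles [10], averaging over random instances [11], and comparing a label with $k$ competitors at once, as in top-$k$ robustness certificates [12].

## 3 Methodology

### 3.1 Problem Definition

Let $x\sim\mu$, and let $p(x)$ be its posterior vector on $[C]=\{1,\dots,C\}$. Write $y^x$ for the Bayes label and $u(x)$ for the margin, the gap between the two largest entries of $p(x)$. Put

$$L(t)=\{x:u(x)\ge t\},\qquad G(t)=\mu(L(t)),\qquad F(t)=1-G(t).$$

Throughout, the margin has no atoms, so $G$ is continuous. All maps and procedures are measurable.

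The initial candidate map satisfies $|S_{\rm init}(x)|\ge k$, where $1\le k<C$. A map $S$ is *admissible* if $|S(x)|=|S_{\rm init}(x)|$ for all $x$. Its overall and conditional noise levels are

$$\eta(S)=P(y^x\notin S(x)),\qquad N_S(t)=P\big(y^x\notin S(x)\mid u(x)\ge t\big),$$

with $N_S(t)=0$ if $G(t)=0$.

A *learner* assigns to each admissible $S$ a function $f_S$ whose values are probability vectors. We write $\operatorname{err}(f)=P(\arg\max_jf_j(x)\ne y^x)$.

### 3.2 Observation and Motivation

A sample of margin $t$ can be repaired when the prediction error is of order $t$, which is usually far larger than $\epsilon$. Moreover, its Bayes label only has to rank among the first $k$. The exact tolerance is

$$\rho_k(t)=\max\Big\{\frac t2,\ \frac{kt}{C},\ t+\frac{1-t}{C}-\frac1{k+1}\Big\},\qquad 0\le t\le1.\tag{2}$$

This function is convex and strictly increasing, with $\rho_k(0)=0$ and $\rho_k(1)=k/(k+1)$. With $\lambda_k=\min\{2,C/k\}$, we have $\rho_k(t)\ge t/\lambda_k$, with equality near zero. We abbreviate $\rho=\rho_k$ and $\lambda=\lambda_k$.

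**Lemma 1 (Rank tolerance).**

(i) Let $p$ have Bayes label $y$ and margin $t$. If a probability vector $f$ satisfies $f_j\ge f_y$ for $k$ labels $j\ne y$, then $\|f-p\|_\infty\ge\rho_k(t)$.

(ii) Let $p^{y,t}=\frac{1-t}{C}\mathbf 1+t\,\mathbf e_y$. There is a single probability vector $q_k(t)$ such that $\|q_k(t)-p^{y,t}\|_\infty=\rho_k(t)$ for every $y\in[k+1]$.

*Proof.* (i) Put $d=f-p$ and $e=\|d\|_\infty$. Each of the $k$ labels has $d_j\ge d_y+t$, so $e\ge t/2$. Summing all coordinates gives

$$0\ge(k+1)d_y+kt-(C-k-1)e\ge kt-Ce.$$

Finally, $f_y\le1/(k+1)$, while $1\le p_y+(C-1)(p_y-t)$ gives $p_y\ge t+(1-t)/C$. These are the three bounds in (2).

(ii) Put $e=\rho_k(t)$ and $s=(1-t)/C$. Each term of (2) is at most $kt/(k+1)$, so $D=kt-(k+1)e\ge0$. The second term gives $D\le(C-k-1)e$. In particular, $D=0$ if $C=k+1$.

Give the first $k+1$ labels the value $s+t-e$, and give any other labels the value $s-D/(C-k-1)$. The entries sum to one. The first $k+1$ are nonnegative, and their sum is at most one by the third term of (2). Hence the remaining entries are nonnegative too.

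The deviation from $p^{y,t}$ is $e$ at $y$. It is $t-e\le e$ on the rest of $[k+1]$, and at most $e$ elsewhere. ∎

### 3.3 Top-Rank Refinement

Let $T(f)(x)$ consist of the $|S_{\rm init}(x)|$ labels with the largest values of $f_j(x)$, with ties broken by index. *Top-rank refinement* is the iteration

$$S_0=S_{\rm init},\qquad S_{r+1}=T(f_{S_r}).$$

It needs no knowledge of $\alpha$, $\epsilon$ or $G$. By Lemma 1(i),

$$\|f(x)-p(x)\|_\infty<\rho(u(x))\quad\Longrightarrow\quad y^x\in T(f)(x).\tag{3}$$

### 3.4 Theoretical Analysis

**Definition 1 (Clean level set).** The set $L(m)$ is *clean* for $S$ if $y^x\in S(x)$ for almost every $x\in L(m)$. It is *pure* for $(f,S)$ if, in addition, $f$ predicts $y^x$ there.

**Assumption 1 (Level set consistency [1], [2]).** Let $\alpha>0$, $0<\epsilon<1$ and $\beta=\epsilon/6$. For every admissible $S$ and every $x$,

$$\|f_S(x)-p(x)\|_\infty\le\alpha N_S(u(x))+\beta.\tag{4}$$

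**Assumption 2 (Upper bounded density).** The margin has a density that is at most $c^*$.

Assumption 1 is always in force. Assumption 2 is used only where stated.

**Theorem 1 (One-round refinement).** Let $L(m)$ be clean for $S$, with $G(m)>0$ and $\rho(m)\ge\beta$. The equation

$$\rho(t)=\beta+\alpha\Big(1-\frac{G(m)}{G(t)}\Big)\tag{5}$$

has a unique solution $m^+\in(0,m]$. The set $L(m^+)$ is clean for $T(f_S)$, and $\operatorname{err}(f_S)\le F(2\rho(m^+))$.

For the next two theorems, fix $m_0$ with $G(m_0)>0$ and $\rho(m_0)\ge\beta$. Define

$$m_{r+1}=m_r^+,\qquad g_r=G(m_r),\qquad w_r=\rho(m_r)-\beta.$$

**Theorem 2 (Multi-round refinement).** Let $L(m_0)$ be clean for $S_{\rm init}$. For every $R\ge1$,

$$\eta(S_R)\le F(m_R)\le F(\lambda\beta+\lambda w_R),\qquad \operatorname{err}(f_{S_R})\le F(2\beta+2w_R),\tag{6}$$

and

$$w_R\le\frac\alpha R\log\frac{g_R}{g_0}.\tag{7}$$

Under Assumption 2, we also have

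$$w_R<\frac1{g_0}\exp\big(-(1-\lambda c^*\beta)\,\gamma R\big).\tag{8}$$

The clean start can be replaced by the conditions $\rho(m_0)\ge\beta+\alpha\eta$ and $N_{S_{\rm init}}(t)\le\eta$ for $t\ge m_0$. This costs one extra round.

For the lower bounds, all candidate sets have size exactly $k$. An *instance* consists of a distribution, an initial map and a learner satisfying Assumption 1. An *$R$-call procedure* knows $\mu$, $u$, $\alpha$, $\epsilon$ and $S_{\rm init}$. It adaptively submits any $R$ admissible maps, receives the whole function $f_S$ for each, and outputs an admissible map. Top-rank refinement with output $S_R$ is such a procedure. All instances constructed below satisfy (4) strictly, as required in [1].

**Theorem 3 (Exact optimality).**

(i) Suppose $\Psi(t)=(\rho(t)-\beta)G(t)$ is strictly increasing on $[0,m_0]$. For every deterministic $R$-call procedure, there is an instance with margin law $G$ and initially pure $L(m_0)$ on which the output has noise at least $F(m_R)$. Hence the minimax noise level is exactly $F(m_R)$.

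(ii) For any $G$ and any deterministic procedure that outputs a classifier, there is an instance with margin law $G$ and initially pure $L(\epsilon/3)$ on which the disagreement is at least $F(\epsilon/3)$.

**Theorem 4 (Randomized procedures).** Let $k<M\le C$. Let $\pi_1\ge\dots\ge\pi_M$ be a probability vector, and put $\kappa=\sum_{j>k}\pi_j$. Suppose $1\ge t_0\ge\dots\ge t_R\ge0$ satisfy

$$\rho_{M-1}(t_{r+1})<\beta+\alpha\kappa\Big(1-\frac{G(t_r)}{G(t_{r+1})}\Big),\qquad 0\le r<R,\tag{9}$$

where $0/0=0$. For every randomized $R$-call procedure and every $\delta\in(0,1)$, there is an instance with margin law $G$ such that:

- $L(t_0)$ is initially pure, and $N_{S_{\rm init}}(t)\le\kappa+\delta$ for all $t$;
- with probability at least $1-\delta$, the output has noise at least $\kappa F(t_R)-\delta$.

We now prove the four theorems in order.

**Proof of Theorem 1.** Both sides of (5) are continuous on $[0,m]$. The left side is strictly increasing and the right side is nonincreasing. The left side is smaller at $0$ and is at least as large at $m$. So $m^+$ exists and is unique.

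Let $u(x)>m^+$. Since $L(m)$ is clean,

$$N_S(u(x))\le1-\frac{G(m)}{G(m^+)}.$$

Indeed, the left side is zero if $u(x)\ge m$, and is at most $1-G(m)/G(u(x))$ otherwise. By (4) and (5),

$$\|f_S(x)-p(x)\|_\infty\le\rho(m^+)<\rho(u(x)).$$

Now (3) gives $y^x\in T(f_S)(x)$. The set $\{u=m^+\}$ is null, so $L(m^+)$ is clean.

If $u(x)>2\rho(m^+)$, then also $u(x)>m^+$. The error at $x$ is then below $u(x)/2$, so $f_S$ predicts $y^x$. ∎

**Proof of Theorem 2.** By (5),

$$w_{r+1}=\alpha\Big(1-\frac{g_r}{g_{r+1}}\Big).\tag{10}$$

Thus $0\le w_{r+1}\le w_r$ and $g_{r+1}\ge g_r>0$, so Theorem 1 can be iterated. Together with $m_R\le\lambda\rho(m_R)$, it gives (6).

Applying $1-z\le\log(1/z)$ to (10) and summing gives

$$\sum_{r=1}^Rw_r\le\alpha\log\frac{g_R}{g_0}.\tag{11}$$

Since $w_r$ is nonincreasing, (7) follows.

Now impose Assumption 2 and put $A=\lambda\alpha c^*$. All slopes of $\rho$ are at least $1/\lambda$. Therefore

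$$w_{r+1}g_{r+1}=\alpha(g_{r+1}-g_r)\le\alpha c^*(m_r-m_{r+1})\le A(w_r-w_{r+1}).$$

For $g\in[0,1]$, Bernoulli's inequality gives $1+g/A\ge(1+1/A)^g=e^{\gamma g}$. Hence $w_{r+1}\le w_re^{-\gamma g_{r+1}}$.

We also have $1-g_r\le c^*m_r\le\lambda c^*(\beta+w_r)$. By (11),

$$\sum_{r=1}^Rg_r\ge(1-\lambda c^*\beta)R-A\log(1/g_0).$$

It follows that

$$w_R\le w_0\,g_0^{-\gamma A}\exp\big(-(1-\lambda c^*\beta)\gamma R\big).$$

Since $w_0<1$ and $\gamma A\le1$, this proves (8).

Under the alternative start, $f_{S_{\rm init}}$ has error at most $\beta+\alpha\eta<\rho(u(x))$ whenever $u(x)>m_0$. By (3), $L(m_0)$ is clean for $S_1$. ∎

**Proof of Theorem 3.** Take $\mathcal X=(0,1)$ with Lebesgue measure, and set $u(x)=\max\{t\in[0,1]:G(t)\ge x\}$. Then

$$u(x)>0,\qquad G(u(x))=x,\qquad L(t)=(0,G(t)]\cap\mathcal X.$$

Let $S_{\rm init}\equiv[k]$. A choice of labels $y^x$ determines the posterior $p(x)=p^{y^x,u(x)}$, whose margin law is $G$.

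(i) Set $y^x=1$ on $L(m_0)$. We choose the other labels while simulating the procedure. Denote its queries by $Q_0,\dots,Q_{R-1}$ and its output by $Q_R$.

On receiving $Q_r$, set

$$y^x=\min\big([k+1]\setminus Q_r(x)\big)\qquad\text{on }L(m_{r+1})\setminus L(m_r).$$

If $Q_r$ repeats an earlier query, repeat the earlier answer. Otherwise, answer with $p$ on $L(m_{r+1})$ and with $q_k(u(x))$ elsewhere. This uses only labels that are already fixed.

At the end, set $y^x=\min([k+1]\setminus Q_R(x))$ outside $L(m_R)$. Define $f_S=p$ for every unqueried $S$. Then $\eta(Q_R)\ge F(m_R)$, and $L(m_0)$ is initially pure.

It remains to check (4) for a query first made in round $r$. Its answer is exact on $L(m_{r+1})$. Let $t=u(x)<m_{r+1}$. The query misses the Bayes label throughout $L(m_{r+1})\setminus L(m_r)$, so

$$\alpha N_{Q_r}(t)\ge\frac{\alpha(g_{r+1}-g_r)}{G(t)}=\frac{\Psi(m_{r+1})}{G(t)}>\frac{\Psi(t)}{G(t)}=\rho(t)-\beta.$$

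By Lemma 1(ii), the error at $x$ is exactly $\rho(t)$. Thus (4) holds strictly. The procedure is deterministic, so it reproduces the simulated run on this fixed instance.

(ii) Set $y^x=1$ on $L(\epsilon/3)$. Answer every query with $p$ on this set and with $q_1(u(x))$ elsewhere. Outside $L(\epsilon/3)$, let $y^x$ be the smallest label in $\{1,2\}$ that differs from the final prediction. The error of the learner there is $\rho_1(u(x))=u(x)/2<\beta$, so (4) holds strictly. The output is wrong on a set of mass $F(\epsilon/3)$. ∎

**Proof of Theorem 4.** Decrease $\delta$, if necessary, so that (9) still holds when $\alpha\delta$ is subtracted from its right side. Use the space, initial map and posteriors of the preceding proof.

*The random instance.* For a small $\theta>0$, partition $(0,1)$ into countably many intervals $I$ with $|I|\le\theta(\inf I)^2$. Choose each to be contained in or disjoint from every $L(t_r)$. Give $L(t_0)$ the label 1, and give each remaining interval an independent label drawn from $\pi$.

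For $1\le i\le R$, let $f^{(i)}$ equal $p$ on $L(t_i)$ and $q_{M-1}(u(x))$ elsewhere. Define $f_S=f^{(i)}$ for the least $i$ such that $f^{(i)}$ satisfies (4) strictly for $S$. If there is no such $i$, put $f_S=p$. For every labeling, this is a valid learner and $L(t_0)$ is initially pure.

*Concentration.* Fix $r\le R$ and an admissible map $Q$ that depends only on the random seed and the labels in $L(t_r)$. Condition on these, and define

$$W(x)=\int_{(0,x]\setminus L(t_r)}\Big(\mathbb I[y^z\notin Q(z)]-\sum_{j\in[M]\setminus Q(z)}\pi_j\Big)dz.$$

This function is 1-Lipschitz and has mean zero. The intervals contribute independently, and those meeting $(0,x]$ have length at most $\theta x^2$. Hence

$$\operatorname{Var}W(x)\le\sum_I|I\cap(0,x]|^2\le\theta x^3.$$

Apply Chebyshev's inequality at the points $x_j=(1+\delta/2)^{-j}$, $j\ge0$. Except with probability $4\theta\delta^{-2}(1+2/\delta)$, we have $|W(x_j)|\le\delta x_j/2$ for all $j$. The Lipschitz property then gives $|W(x)|\le\delta x$ on $(0,1]$.

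A set of $k$ labels misses $\pi$-mass at least $\kappa$. So on this event,

$$N_Q(u(x))\ge\kappa\Big(1-\frac{G(t_r)}x\Big)-\delta\quad\text{for all }x,\qquad \eta(Q)\ge\kappa F(t_r)-\delta.\tag{12}$$

For $Q=S_{\rm init}$ and $r=0$, the missed mass is exactly $\kappa$. In that case the event also gives $N_{S_{\rm init}}\le\kappa+\delta$.

*The adaptive run.* Consider the sequences $(i_0,\dots,i_{r-1})$ with $0\le r\le R$ and $1\le i_j\le j+1$. Given the answers $f^{(i_0)},\dots,f^{(i_{r-1})}$, the procedure produces a map that depends only on its seed and the labels in $L(t_r)$. There are finitely many such sequences. For small $\theta$, the concentration event therefore holds for all these maps and for $S_{\rm init}$, with probability at least $1-\delta$.

On this event, we show by induction that the actual run follows such a sequence. Suppose its first $r<R$ answers do, and let $Q$ be the next query. If $x\notin L(t_{r+1})$, then $x>G(t_{r+1})$. By (12) and the choice of $\delta$,

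$$\beta+\alpha N_Q(u(x))>\rho_{M-1}(t_{r+1})\ge\rho_{M-1}(u(x)).$$

By Lemma 1(ii), $f^{(r+1)}$ satisfies (4) strictly for $Q$. The next answer thus has index at most $r+1$, which completes the induction.

The output therefore satisfies (12) with $r=R$. By averaging, there is a fixed labeling for which the event has probability at least $1-\delta$ over the seed. This labeling has both required properties. ∎

## 4 Results and Discussion

### 4.1 Number of Rounds

**Corollary 1 (Upper bound).** Suppose Assumption 2 holds, $c^*\epsilon\le1$, and $L(m_0)$ is clean as in Theorem 2. Then $\eta(S_R)<c^*\epsilon$ and $\operatorname{err}(f_{S_R})<c^*\epsilon$ whenever

$$R\ge\frac{\log\big(3/(g_0\epsilon)\big)}{(1-c^*\epsilon/3)\gamma}=\frac{\log(1/\epsilon)}{\gamma}+O(1).\tag{13}$$

As $R\to\infty$, their upper limits are at most $\lambda c^*\epsilon/6$ and $c^*\epsilon/3$, respectively.

*Proof.* Equation (8) gives $w_R<\epsilon/3$, and (7) gives $w_R\to0$. Substitute these in (6). ∎

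For example, take a uniform margin with $\alpha=1$, $k=1$, $m_0=1/2$ and $\epsilon=0.01$. Then (1) asks for at least 410 rounds, and (13) asks for 16.

Our analysis also improves (1) for every choice of parameters allowed in [1]. Apply Theorem 2 with $k=1$ and $m_0=m_{\rm init}$. If $m_R\ge\epsilon$, then $w_R\ge\epsilon/3$. Equation (7) and the bound $-G'(t)/G(t)\le l/(1-t)$ then give

$$R\le\frac{3\alpha}\epsilon\log\frac{G(\epsilon)}{g_0}\le\frac{3l\alpha}{\epsilon}\log\frac{1-\epsilon}{1-m_{\rm init}}.$$

So any $R$ exceeding half the right side of (1) suffices.

**Corollary 2 (Lower bound).** Fix $C$, $k$, $\alpha$ and $0<c_*<1<c^*$. There is a margin density with values in $(c_*,c^*]$ for which the following hold for small $\epsilon$, even from a pure start.

(a) A deterministic procedure needs $\gamma^{-1}\log(1/\epsilon)-O(1)$ calls to guarantee noise at most $c^*\epsilon$. No number of calls lets it guarantee noise below $\lambda c^*\epsilon/6$ or disagreement below $c^*\epsilon/3$.

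(b) A randomized procedure needs $\sigma\gamma^{-1}\log(1/\epsilon)-O(1)$ calls to reach noise $c^*\epsilon$ with probability $1/2$, where

$$\sigma=\max\Big\{\frac{C-k}{2C},\ 1-\frac{2k}C\Big\}.$$

*Proof.* Let the density be $c^*$ on $[0,m_0]$ and $(1-c^*m_0)/(1-m_0)$ on $(m_0,1]$. Choose $m_0>0$, independently of $\epsilon$, so small that:

- the second density value exceeds $c_*$;
- every $\rho_j$ is linear on $[0,m_0]$;
- $c^*m_0\le1/2$ and $2\alpha c^*m_0\le1/4$.

(a) On $[0,m_0]$ we have $\Psi'(t)=(1-2c^*t)/\lambda+c^*\beta>0$, so Theorem 3(i) applies. With $A=\lambda\alpha c^*$, equation (10) becomes $w_r=w_{r+1}(1+g_{r+1}/A)\le e^\gamma w_{r+1}$. Therefore

$$F(m_R)=\lambda c^*(\beta+w_R)\ge\lambda c^*\beta+c^*(m_0-\lambda\beta)e^{-\gamma R}.$$

This proves both claims about the noise. Theorem 3(ii) gives the claim about disagreement.

(b) Take $\pi$ uniform on $[M]$, so that $\kappa=1-k/M$. Put $A'=\kappa\lambda_{M-1}\alpha c^*$ and $t_r=m_0(1+1/A')^{-r}$. Then

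$$\rho_{M-1}(t_{r+1})=\alpha\kappa c^*(t_r-t_{r+1})\le\alpha\kappa\Big(1-\frac{G(t_r)}{G(t_{r+1})}\Big),$$

so (9) holds. Letting $\delta\to0$ in Theorem 4 shows that success requires $\kappa t_R\le\epsilon$.

The choice $M=C$ gives $A'\ge\frac{C-k}{2C}A$. If $k<C/2$, the choice $M=\lfloor C/2\rfloor+1$ gives $A'\ge(1-2k/C)A$. For the better choice, $\log(1+1/A')\le\gamma/\sigma$, and the claim follows. ∎

These instances have initial noise at most $c^*m_0$. For $\epsilon<1/2$, they therefore satisfy the starting conditions of [1] with $m_{\rm init}=1/2$.

### 4.2 Noise Robustness

Suppose $G(t)>0$ for all $t<1$, and $N_{S_{\rm init}}(t)\le\eta$ at every level. The proof in [1] uses both properties. Since $\rho(1)=k/(k+1)$, the alternative start in Theorem 2 is available whenever

$$\alpha\eta+\frac\epsilon6<\frac k{k+1}.$$

No level set needs to be clean initially. For $k\ge2$, this exceeds the threshold $1/2$ of [1].

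**Corollary 3 (Sharp threshold).** Let $\eta\le1/(k+1)$ and $\alpha\eta+\epsilon/6>k/(k+1)$. Fix any $G$, any $R$, any randomized $R$-call procedure and any small $\delta>0$. On some instance with margin law $G$ and $N_{S_{\rm init}}\le\eta$, the output has noise at least $\eta-2\delta$ with probability at least $1-\delta$.

*Proof.* Apply Theorem 4 with $M=k+1$, $\kappa=\eta-\delta$, $\pi_j=(1-\kappa)/k$ for $j\le k$, and all $t_r=1$. Condition (9) reads $k/(k+1)<\beta+\alpha\kappa$, which holds for small $\delta$. ∎

### 4.3 Swapping with a Fixed Threshold

The rule analyzed in [1] exchanges the best non-candidate with the worst candidate when

$$\max_{j\notin S(x)}f_j(x)-\max_{j\in S(x)}f_j(x)\ge\tau,$$

with a threshold that decreases over the rounds. Suppose instead that $\tau\ge0$ is constant.

If $\|f(x)-p(x)\|_\infty+\tau/2<u(x)/2$, then $f_{y^x}(x)$ exceeds every other score by more than $\tau$. The rule therefore keeps or inserts $y^x$. Using this fact in place of (3), Theorems 1 and 2 hold with $k=1$ and with $\beta+\tau/2$ in place of $\beta$. Thus swapping also converges geometrically under Assumption 2, provided $c^*(\epsilon/3+\tau)<1$.

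### 4.4 Finite Datasets

The same sample can be reused in every round.

**Proposition 1.** Draw $n$ independent samples, and suppose Assumption 1 holds with $N_S$ replaced by its empirical version. Suppose $S_{\rm init}$ contains the Bayes label of every sample in $L(m_0)$. Let $\delta\in(0,1)$ satisfy $ng_0\ge8\log(2/\delta)$ and

$$\beta':=\beta+\frac{2\alpha\log(2(R+1)/\delta)}{ng_0}\le\rho(m_0).$$

With probability at least $1-\delta$, the bounds of Theorem 2 on the population disagreement $\operatorname{err}(f_{S_R})$ hold with $(2\alpha,\beta')$ in place of $(\alpha,\beta)$.

*Proof.* Define $m_r$ from $(2\alpha,\beta')$. These levels are not random. Let $n_r$ count the samples in $L(m_r)$, and put $\xi_r=1-g_r/g_{r+1}$ and $b=\log(2(R+1)/\delta)$.

Given $n_{r+1}$, the variable $Z_r=n_{r+1}-n_r$ is binomial with parameters $(n_{r+1},\xi_r)$. Its conditional exponential moment is at most $e^{2n_{r+1}\xi_r}$, so $P(Z_r\ge2n_{r+1}\xi_r+b)\le e^{-b}$. Chernoff's bound gives $P(n_0<ng_0/2)\le e^{-ng_0/8}$. Hence, with probability at least $1-\delta$,

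$$1-\frac{n_r}{n_{r+1}}\le2\xi_r+\frac{2b}{ng_0}\qquad\text{for }0\le r\le R.$$

On this event, if the samples in $L(m_r)$ are clean, the error of $f_{S_r}$ on $\{u>m_{r+1}\}$ is at most $\beta'+2\alpha\xi_r=\rho(m_{r+1})$. Almost surely no sample has margin exactly $m_{r+1}$. The argument of Theorem 1 now applies inductively. ∎

### 4.5 Role of Ambiguity

Our hard instances have many labels tied for second place. When such ties are rare, larger candidate sets give faster convergence. Let $v(x)$ be the gap between the largest and the $(k+1)$-th largest entries of $p(x)$.

**Proposition 2.** In the setting of Theorem 2 with a clean start, suppose $P(v(x)\le t)\le Bt^s$ for all $t>0$, where $s>1$. As $\epsilon\to0$ with the other parameters fixed, $\log_s\log(1/\epsilon)+O(1)$ rounds give noise at most $B(2\epsilon/3)^s$.

*Proof.* Put $z_r=\max\{\beta,\alpha\eta(S_r)/g_0\}$. Since $L(m_0)$ stays clean, $N_{S_r}\le\eta(S_r)/g_0$ at every level. So $f_{S_r}$ has error at most $2z_r$ everywhere.

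If $y^x\notin S_{r+1}(x)$, some label of posterior rank at least $k+1$ scores at least as high as $y^x$. This forces $v(x)\le4z_r$, and hence $\eta(S_{r+1})\le B(4z_r)^s$. With $K=(4^s\alpha B/g_0)^{1/(s-1)}$, we obtain

$$Kz_{r+1}\le\max\{K\beta,(Kz_r)^s\}.$$

By (6) and (7), there is a fixed $r_0$ such that $Kz_{r_0}\le1/2$ for all small $\epsilon$. Then $Kz_{r_0+j}\le\max\{K\beta,2^{-s^j}\}$. Thus $z_r=\beta$ after the stated number of rounds, and one more round gives noise at most $B(4\beta)^s$. ∎

If $k\ge2$ and $p(x)$ has a bounded density on the simplex, the hypothesis holds with $s=k$. Indeed, confining $k+1$ coordinates to an interval of length $t$ restricts $k$ linearly independent differences.

## 5 Conclusions

Under level set consistency, refinement needs only logarithmically many rounds. Top-rank refinement attains the optimal deterministic rate and limiting errors, and its noise threshold is sharp for $\eta\le1/(k+1)$.

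Like [1], we assume level set consistency and do not derive it for a particular network. The lower bounds concern what this assumption alone can guarantee, so a learner with more structure may do better. The exact leading constant for randomized procedures and the noise threshold for $\eta>1/(k+1)$ remain open.
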